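# Sharp Delay Margins for Synergistic Hybrid Feedback on $SO(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkane, Abdessameud and Tayebi derived three hybrid attitude controllers from a family of six non-smooth potential functions on $SO(3)$: a kinematic law, a proportional-derivative (PD) law, and a PD law smoothed by a low-pass filter. We ask how much constant delay in the attitude channel each of them tolerates before global stability is lost. For fixed gains, with a sufficiently large filter gain, and for a hysteresis gap $\delta\to0$, the three delay margins are asymptotic to explicit constants times $\delta$, $\delta^{1/2}$ and $\delta^{2/3}$. For small gaps, smoothing therefore reduces the tolerance to delay. The stability half of this result holds for every exp-synergistic family that is $\mathcal C^2$ near its flow set. The matching upper bounds come from periodic solutions that stay near a half-turn.

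*Keywords:* Attitude control; Hybrid feedback; Synergistic potential functions; Delay margin; Hysteresis.

## 1 Introduction

No continuous time-invariant feedback globally asymptotically stabilizes the attitude of a rigid body (Bhat and Bernstein, 2000). Hybrid feedback removes this obstruction. In the synergistic approach of Mayhew and Teel (2011, 2013), the controller follows the gradient of one potential function and switches when another one is lower by a prescribed gap $\delta$. As in the quaternion scheme of Mayhew et al. (2011), this hysteresis protects the loop against small measurement errors.

Berkane et al. (2015) introduced *exp-synergistic* families, which give exponential convergence, and constructed one with six modes. They proposed a kinematic law, a PD law, and a continuous law in which the switched term passes through a first-order filter. A related filter appears in Wang and Tayebi (2020). The three laws of Berkane et al. share the same potentials and the same switching rule, so they can be compared directly. We ask how much *latency* a given gap protects against in each of them, and whether the filter changes the answer.

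For general well-posed hybrid systems, robustness to small delays is known in qualitative form (Liu and Teel, 2015; Altın and Sanfelice, 2020). Samiei and Butcher (2015) studied the chattering caused by delay at the shadow-set switch of the modified Rodrigues parameters. Periodic motions of relay systems with hysteresis or delay are a classical subject (Tsypkin, 1984; Sieber et al., 2008; Simpson, 2019). To our knowledge, the largest delay compatible with global stability has not been determined for a synergistic controller, even in order of magnitude. Regarding a delay $\tau$ as a measurement error of size $O(\tau)$ suggests a margin of order $\delta$. This turns out to be correct only for the kinematic law.

Our contributions, all for fixed gains and $\delta\to0$, are as follows.

- For every exp-synergistic family that is $\mathcal C^2$ near its flow set, we prove global exponential stability of the three loops for delays up to explicit multiples of $\delta$, $\delta^{1/2}$ and $\delta^{2/3}$. The third loop requires an explicit lower bound on the filter gain. The family enters the three multiples through a single number.
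- We show that periodic solutions appear just above these thresholds when the family has a *balanced tie* of maximal width.
- We compute the relevant number for the six-mode family and exhibit such a tie. This gives the three margins with their exact leading constants.
- We show that the $\delta^{2/3}$ law, with the same constant, also holds when the delay is replaced by a second first-order filter.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations and attitude representation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $f\sim g$ when $f/g\to1$. The matrix $[x]_\times$ satisfies $[x]_\times y=x\times y$, and $\psi(A)\in\mathbb R^3$ is defined by $[\psi(A)]_\times=(A-A^\top)/2$. The rotation by an angle $\theta$ about a unit vector $u$ is $\mathcal R(\theta,u)$, and $|R|_I^2=\operatorname{tr}(I-R)/4$. Gradients on $SO(3)$ refer to the metric induced by the Frobenius inner product.

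### 2.2 Exp-synergistic potential functions

Let $\mathcal Q$ be a finite set and let $\mathcal U:SO(3)\times\mathcal Q\to[0,\infty)$ be continuous. Put
$$\mu(R,q)=\mathcal U(R,q)-\min_{p\in\mathcal Q}\mathcal U(R,p),\qquad \mathcal M(R)=\{q:\mu(R,q)=0\},$$
and let $C_\delta=\{\mu\le\delta\}$ and $D_\delta=\{\mu\ge\delta\}$.

**Assumption 1.** There are $\delta_0,\alpha_1,\dots,\alpha_4>0$ such that $\mathcal U$ is $\mathcal C^2$ on a neighborhood of $C_{\delta_0}$ and
$$\alpha_1|R|_I^2\le\mathcal U\le\alpha_2|R|_I^2\ \text{ everywhere},\qquad \alpha_3|R|_I^2\le\|\nabla\mathcal U\|_F^2\le\alpha_4|R|_I^2\ \text{ on }C_{\delta_0}.\tag{1}$$

This is exp-synergism in the sense of Berkane et al. (2015), with one more derivative. We always take $0<\delta\le\delta_0$.

Let $x_R(R,q)=\psi(R^\top\nabla\mathcal U(R,q))$, so that $\|\nabla\mathcal U\|_F^2=2\|x_R\|^2$. Along $\dot R=R[\omega]_\times$, with $q$ fixed,
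$$\dot{\mathcal U}=2x_R^\top\omega,\qquad \dot x_R=X(R,q)\,\omega\tag{2}$$
for a continuous matrix $X$. Define
$$G=\max_{C_{\delta_0}}\|x_R\|,\qquad L=\max_{C_{\delta_0}}\|X\|,\qquad \Delta=\max_{R}\ \max_{p,q\in\mathcal M(R)}\|x_R(R,p)-x_R(R,q)\|.$$
Thus $\Delta$ is the largest difference between the feedback terms of two tied minimal modes. It is positive. Otherwise, at a maximizer of $\min_q\mathcal U$, the minimal modes would share a nonzero gradient, along which $\min_q\mathcal U$ would increase.

### 2.3 Models and problem statement

The attitude and the mode obey
$$\dot R=R[\omega]_\times,\qquad \dot q=0\ \text{ on }C_\delta,\qquad q^+\in\mathcal M(R)\ \text{ on }D_\delta.\tag{3}$$
As in Goebel et al. (2012), both flow and jump are allowed on $C_\delta\cap D_\delta$. Write $x(t)=x_R(R(t),q(t))$, using the new mode at a jump time. This signal reaches the control law after a constant delay $\tau>0$. The angular velocity feedback is not delayed. The three controllers of Berkane et al. (2015) then give
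$$\begin{aligned}
\Sigma_1:&\quad \omega=-k_c\,x(t-\tau),\\
\Sigma_2:&\quad \dot\omega=-k_c\,x(t-\tau)-k_\omega\omega,\\
\Sigma_3:&\quad \dot\omega=-k_cx_s-k_\omega\omega,\qquad \dot x_s=-k_s\big(x_s-x(t-\tau)\big),
\end{aligned}$$
with fixed positive gains. We also consider the loop $\Sigma_3'$, obtained from $\Sigma_3$ by replacing $x(t-\tau)$ with the state $x_f$ of a second filter $\tau\dot x_f=x-x_f$.

Let $z$ collect those of $\omega,x_s,x_f$ that are state variables; there are none in $\Sigma_1$. The initial data are $R(0)$, $q(0)$, $z(0)$ and a bounded measurable history of $x$ on $[-\tau,0)$. Set
$$\mathcal N(t)=|R(t)|_I+\|z(t)\|+\sup_{t-\tau\le s<t}\|x(s)\|.$$
For $\Sigma_3'$ the history and the last term are omitted.

After at most one jump at $t=0$, a solution remains in $C_\delta$. Every later jump takes $\mu$ from $\delta$ to $0$, so $R$ travels at least a fixed positive distance between jumps. Since $x$ is bounded, maximal solutions exist for all $t\ge0$ and their jump times do not accumulate.

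We call a loop *globally exponentially stable* (GES) if there are $M,\lambda>0$ such that every solution jumps finitely many times and satisfies $\mathcal N(t)\le Me^{-\lambda t}\mathcal N(0)$. The problem is to determine the delay margins
$$\tau_n^*(\delta)=\inf\{\tau>0:\Sigma_n\text{ is not GES}\},\qquad n=1,2,3.$$

## 3 Main results

We first give lower and upper bounds on the margins for general families. We then show that these bounds meet for the six-mode family. All of them are expressed through the functions
$$\tau_1(d)=\frac{2d}{k_c},\qquad \tau_2(d)=\Big(\frac{2d}{k_c}\Big)^{1/2},\qquad \tau_3(d)=(k_\omega+k_s)\Big(\frac{d}{\sqrt3\,k_ck_s}\Big)^{2/3}.\tag{4}$$

### 3.1 Global exponential stability under delay

For the filtered loops we use the condition
$$2k_\omega(k_\omega+k_s)>3k_cL,\tag{5}$$
which holds for all sufficiently large $k_s$. The following result is proved in Appendix A.

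**Theorem 1.** *Let Assumption 1 hold and let $n\in\{1,2,3\}$. If $n=3$, assume (5). For every $\rho\in(0,1)$ there is $\delta_\rho>0$ such that $\Sigma_n$ is GES whenever*
$$0<\delta<\delta_\rho,\qquad 0<\tau\le\rho\,\tau_n(\delta/\Delta^2).$$
*The statement for $n=3$ also holds for $\Sigma_3'$.*

**Remark 1.** The proof uses quadratic integral inequalities, in the tradition of absolute stability theory for hysteresis (Barabanov and Yakubovich, 1979; see also Megretski and Rantzer, 1997). One of them involves the cross term $x^\top\omega$, familiar from Barbashin (1970) and also used by Berkane et al. (2015). The sharp constants come from a further inequality, (A.4), which bounds the mean square increments of $x$ in terms of the number of jumps. Its use for $n=3$ is related to the sawtooth minimization problem of Müller (1993).

### 3.2 Periodic solutions above the thresholds

**Definition 1 (Balanced tie).** An attitude $R_*$ is a *balanced tie of width* $\Delta_*>0$ if there are modes $q_\pm\in\mathcal M(R_*)$, a vector $g$ with $2\|g\|=\Delta_*$, and a symmetric matrix $H$ such that:

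1. $\mathcal U(R_*e^{[\xi]_\times},q_\pm)=\mathcal U(R_*,q_\pm)\mp2g^\top\xi+\xi^\top H\xi+o(\|\xi\|^2)$;
2. the quadratic form $H$ is nondegenerate on the plane $g^\perp$;
3. $|g^\top x_R(R_*,q)|<\|g\|^2$ for every other $q\in\mathcal M(R_*)$.

At such a point two minimal modes pull in opposite directions with equal strength. Necessarily $R_*\ne I$ and $\Delta_*\le\Delta$. The next result, proved in Appendix B, needs no condition on the gains.

**Theorem 2.** *Let Assumption 1 hold, let $R_*$ be a balanced tie of width $\Delta_*$, and fix $n\in\{1,2,3\}$ and $\rho>1$. For all sufficiently small $\delta$, the loop $\Sigma_n$ with*
$$\tau=\rho\,\tau_n(\delta/\Delta_*^2)$$
*has a periodic solution with two jumps per period, along which $\|R(t)-R_*\|=O(\delta)$. In particular, the identity is not globally attractive. The statement for $n=3$ also holds for $\Sigma_3'$.*

### 3.3 Delay margins of the six-mode family

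Let $u_1,u_2,u_3$ be orthonormal, let $u_{i+3}=-u_i$, and let $0<k<1/\sqrt2$. The family of Berkane et al. (2015) is
$$\mathcal U(R,q)=1-\sqrt{1-\big|R\,\mathcal R\big(2\arcsin(k|R|_I^2),u_q\big)\big|_I^2},\qquad q\in\{1,\dots,6\}.\tag{6}$$
The following proposition is proved in Appendix C.

**Proposition 1.** *The family (6) satisfies Assumption 1, and $\Delta^2=(2-k^2)/8$. The half-turn about $(u_1+u_2)/\sqrt2$ is a balanced tie of width $\Delta$.*

**Theorem 3.** *Let Assumption 1 hold and suppose that there is a balanced tie of width $\Delta$. For $n=3$, assume (5). Then $\tau_n^*(\delta)\sim\tau_n(\delta/\Delta^2)$ as $\delta\to0$. In particular, for the family (6),*
$$\tau_1^*\sim\frac{16\,\delta}{k_c(2-k^2)},\qquad \tau_2^*\sim4\Big(\frac{\delta}{k_c(2-k^2)}\Big)^{1/2},\qquad \tau_3^*\sim4(k_\omega+k_s)\Big(\frac{\delta}{\sqrt3\,k_ck_s(2-k^2)}\Big)^{2/3}.$$
*The margin of $\Sigma_3'$ has the same asymptotics as $\tau_3^*$. These statements remain true if the margins are defined by global attractivity instead of GES.*

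Indeed, Theorem 1 gives $\liminf\tau_n^*/\tau_n\ge1$ and Theorem 2 gives $\limsup\tau_n^*/\tau_n\le1$, for either definition of the margin. The explicit formulas follow from Proposition 1.

**Remark 2.** Under the hypotheses of Theorem 3, $\tau_3^*/\tau_2^*$ tends to zero like $\delta^{1/6}$. Linearization does not reveal this cost of smoothing. Near the identity no jumps occur, so the local dynamics do not involve $\delta$.

## 4 Application to Attitude Tracking on $SO(3)$

Consider a rigid body $\dot R_b=R_b[\Omega]_\times$, $J\dot\Omega=[J\Omega]_\times\Omega+u$, and a reference $\dot R_d=R_d[\Omega_d]_\times$ with $\Omega_d\in\mathcal C^1$. Define the errors $R=R_bR_d^\top$ and $\omega=R_d(\Omega-\Omega_d)$. The torque
$$u=-[J\Omega]_\times\Omega+J\big(\dot\Omega_d-[\Omega_d]_\times\Omega+R_d^\top u_c\big)\tag{7}$$
of Berkane et al. (2015) gives $\dot R=R[\omega]_\times$ and $\dot\omega=u_c$. The measured attitude enters (7) only through $u_c$. If the switched term computed from the tracking error arrives with latency $\tau$, the error system is exactly $\Sigma_2$, or $\Sigma_3$ when the filter is used. Solving (4) for $\delta$ gives the following design rule.

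**Corollary 1.** *Use the torque (7) and the family (6). Let*
$$\delta_c(\tau)=\frac{2-k^2}{16}\,k_c\tau^2\qquad\text{or}\qquad\delta_c(\tau)=\frac{\sqrt3\,(2-k^2)}{8}\,k_ck_s\Big(\frac{\tau}{k_\omega+k_s}\Big)^{3/2}$$
*for the PD law or for the smoothed law satisfying (5), respectively. Fix $c>0$ and set $\delta=c\,\delta_c(\tau)$. For all sufficiently small $\tau>0$, the tracking error is GES if $c>1$. If $c<1$, it has a periodic solution near a half-turn.*

## 5 Conclusion

We determined the delay margins of three hybrid attitude controllers, including their leading constants, in the limit of a small hysteresis gap. For the six-mode family, the gap needed to absorb a small delay $\tau$ is of order $\tau$ for the kinematic law, $\tau^2$ for the PD law, and $\tau^{3/2}$ for the smoothed law under (5).

The results are asymptotic and are not uniform in the gains. For families without a balanced tie of maximal width, we do not claim that Theorem 1 is sharp. We also do not claim that the periodic solutions attract nearby solutions, so the margins for *almost* global convergence remain open.

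## Appendix A. Proof of Theorem 1

Each loop $\Sigma_n$ can be written as
$$P(d/dt)\,\omega=-\kappa\,x(t-\tau),\tag{A.1}$$
where $(P,\kappa)$ equals $(1,k_c)$, $(s+k_\omega,k_c)$ and $(s^2+as+b,k_ck_s)$ for $n=1,2,3$. Here $a=k_\omega+k_s$ and $b=k_\omega k_s$. Put $\Pi(\nu)=P(i\nu)e^{i\nu\tau}$. For $\Sigma_3'$, put $\Pi(\nu)=P(i\nu)(1+i\nu\tau)$ instead.

We may assume $\tau\le1$. The positive constants $K,K_0,\lambda_0$ may depend on $\delta$ and $\tau$, but not on the solution or on any time variable. Constants implied by $O(\cdot)$ are also independent of $\delta$ and $\tau$.

### A.1 Reduction to bounded velocities

The filter $\kappa/\Pi$ has a nonnegative impulse response of mass $\kappa/P(0)$. With $\omega_m=1+\kappa G/P(0)$, variation of constants gives
$$\|\omega(t)\|\le\omega_m-1+K_0e^{-\lambda_0t}\mathcal N(0),\qquad \mathcal N(t)\le K_0+K_0e^{-\lambda_0t}\mathcal N(0).$$
As long as $K_0e^{-\lambda_0t}\mathcal N(0)\ge1$, the second inequality is an exponential bound of the required form. Afterwards, $\|\omega\|\le\omega_m$.

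It therefore suffices to treat solutions with $\|\omega(t)\|\le\omega_m$ for all $t\ge0$. This class is invariant under forward time shifts, and its members jump at most $K$ times in any unit time interval.

### A.2 Three inequalities

Fix such a solution and $T\ge2$. Let $N$ be the number of jumps in $(0,T]$. Let $x_T$ equal $x$ on $[0,T]$ and zero elsewhere. Define $w$ by its Fourier transform $\hat w=-\kappa\hat x_T/\Pi$, and set
$$W_j=\int_{\mathbb R}\|w^{(j)}\|^2dt\quad(0\le j<n),\qquad \langle m\rangle=\frac1{2\pi}\int_{\mathbb R}m(\nu)\|\hat x_T(\nu)\|^2d\nu,$$
$$\phi(s)=\int_{\mathbb R}\|x_T(t)-x_T(t-s)\|^2dt=\langle2-2\cos\nu s\rangle.$$
Let $S$ be the supremum of $\mathcal N$ over $[0,1]\cup[T-1,T]$. To suppress boundary terms, we write
$$A\preceq B\qquad\text{for}\qquad A\le B+K\big(S^2+S\|x_T\|_{L^2}\big).$$

On $[0,T]$, the difference $\omega-w$ is the response of the linear part to the initial data. It is bounded by $Ke^{-\lambda_0t}\mathcal N(0)$, and so is its derivative when $n\ge2$. Hence
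$$\int_0^T\|\omega\|^2\preceq W_0,\qquad \int_0^Tx^\top\omega\preceq\int x_T^\top w,\qquad \int_0^Tx^\top\dot\omega\preceq\int x_T^\top\dot w\quad(n\ge2).$$

**Lemma 1.** *For each $\gamma\in(0,1)$ there is $s_0\in(0,1]$, independent of $\delta$ and $\tau$, such that for $\delta\le s_0$,*
$$\tfrac12\delta N\preceq\int x_T^\top w,\tag{A.2}$$
$$0\preceq\int x_T^\top\dot w+LW_0\qquad(n\ge2),\tag{A.3}$$
$$\phi'(s)\preceq(1+\gamma)\Delta^2N+2L^2sW_0\qquad\text{for a.e. }s\in(0,s_0).\tag{A.4}$$

*Proof.* By (2), the change of $\mathcal U$ over $[0,T]$ is $2\int_0^Tx^\top\omega-\delta N$. Together with (1), this gives (A.2).

Let $n\ge2$, so that $\omega$ is continuous, and consider a jump from $q$ to $q^+$ at a time $t_j>0$. The function $\mathcal U(R(t),q)-\mathcal U(R(t),q^+)$ is at most $\delta$ just before $t_j$ and equals $\delta$ at $t_j$. Its derivative there is nonnegative, that is,
$$\big(x(t_j^+)-x(t_j^-)\big)^\top\omega(t_j)\le0.$$
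Thus $x^\top\omega$ does not increase at jumps. Between jumps its derivative is at most $x^\top\dot\omega+L\|\omega\|^2$. Integration gives (A.3).

The function $x_T$ is piecewise Lipschitz with compact support. Hence $\phi$ is Lipschitz and $\phi'(s)=-2\int x_T(t-s)^\top dx_T(t)$ for almost every $s$. Adding $\int d\|x_T\|^2=0$ yields
$$\begin{aligned}\phi'(s)={}&\sum_t\Big(\|x_T(t^+)-x_T(t-s)\|^2-\|x_T(t^-)-x_T(t-s)\|^2\Big)\\&+2\int_0^T\big(x(t)-x_T(t-s)\big)^\top\dot x(t)\,dt,\end{aligned}$$
where the sum runs over the discontinuities of $x_T$. The times $t\in[0,s]$ and $t=T$ contribute at most $KS^2$. We bound the remaining contributions in three steps.

First, for $t\in(s,T)$, the states at times $t$ and $t-s$ lie in $C_\delta$, and their attitudes differ by an angle of at most $\omega_ms$. As $\delta,s\to0$, every limit of such pairs has the form $(R,p),(R,q)$ with $p,q\in\mathcal M(R)$. By compactness, if $s_0$ is small,
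$$\|x(t)-x(t-s)\|^2\le(1+\gamma/2)\Delta^2.$$
The remaining terms of the sum therefore total at most $(1+\gamma/2)\Delta^2N$.

Second, the times $t$ for which $(t-s,t]$ contains a jump have measure at most $Ns$. They contribute at most $4GL\omega_msN$ to the integral term. This is at most $\gamma\Delta^2N/2$ if $s_0$ is small.

Third, at all other times $\|x(t)-x(t-s)\|\le L\int_{t-s}^t\|\omega\|$. By the Cauchy–Schwarz inequality, these times contribute at most $2L^2s\int_0^T\|\omega\|^2$. This proves (A.4). ∎

Integrating (A.4) gives
$$\phi(s)\preceq(1+\gamma)\Delta^2Ns+L^2s^2W_0,\qquad 0\le s\le s_0.\tag{A.5}$$

### A.3 Estimates for the three loops

Choose $\gamma\in(0,1)$ with $(1+\gamma)^2\rho<1$. We claim that, for small $\delta$ and $\tau\le\rho\,\tau_n(\delta/\Delta^2)$,
$$N+W_0\preceq0.\tag{A.6}$$
Write $\theta=\nu\tau$, and note that $\tau\to0$ as $\delta\to0$.

*Case $n=1$.* Here $\int x_T^\top w=-k_c\langle\cos\theta\rangle$ and $W_0=k_c^2\langle1\rangle$. Also
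$$-\cos\theta\le\tfrac{1+\gamma}2(1-\cos\theta)-\gamma.$$
From (A.2) and (A.5),
$$\Big[\frac\delta2-\frac{(1+\gamma)^2}4k_c\Delta^2\tau\Big]N+\Big[\frac\gamma{k_c}-O(\tau^2)\Big]W_0\preceq0.$$
Since $k_c\Delta^2\tau\le2\rho\delta$, both brackets are positive for small $\delta$.

*Case $n=2$.* Add $(1+k_\omega\tau)$ times (A.2) to $\tau$ times (A.3). By Plancherel's theorem,
$$\tfrac12\delta N\preceq k_c\langle m\rangle+\tau LW_0,$$
where
$$m=-\operatorname{Re}\Big[\Big(\frac1{k_\omega+i\nu}+\tau\Big)e^{-i\theta}\Big]=\Big(\frac{\sin\theta}\nu-\tau\cos\theta\Big)-\frac{k_\omega^2\,\nu^{-1}\sin\theta+k_\omega\cos\theta}{k_\omega^2+\nu^2}.$$
Considering $|\theta|\le1$ and $|\theta|\ge1$ separately shows that $-\cos\theta\le-\frac12+\theta^2(1-\cos\theta)$. Hence, for $k_\omega\tau\le1/4$,
$$m\le\Big(\frac{\sin\theta}\nu-\tau\cos\theta\Big)+k_\omega\tau^2(1-\cos\theta)-\frac{k_\omega}{4(k_\omega^2+\nu^2)}.$$
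Moreover $W_0=k_c^2\langle(k_\omega^2+\nu^2)^{-1}\rangle$ and
$$\Big\langle\frac{\sin\theta}\nu-\tau\cos\theta\Big\rangle=\frac12\Big(\tau\phi(\tau)-\int_0^\tau\phi\Big)=\frac12\int_0^\tau s\,\phi'(s)\,ds.$$
Now (A.4) and (A.5) give
$$\Big[\frac\delta2-\frac{1+\gamma}4k_c\Delta^2\tau^2(1+2k_\omega\tau)\Big]N+\Big[\frac{k_\omega}{4k_c}-O(\tau)\Big]W_0\preceq0.$$
Since $k_c\Delta^2\tau^2\le2\rho^2\delta$, both brackets are positive for small $\delta$.

*Case $n=3$.* For $\Sigma_3$,
$$-\operatorname{Re}\Pi=(\nu^2-b)\cos\theta+a\nu\sin\theta,\qquad -\nu\operatorname{Im}\Pi=\nu(\nu^2-b)\sin\theta-a\nu^2\cos\theta.$$
For $\Sigma_3'$, replace $(\cos\theta,\sin\theta)$ by $(1,\theta)$. In both cases $|\Pi|\ge\nu^2$ and
$$-\operatorname{Re}\Pi\le(1+a\tau+\tfrac12b\tau^2)\nu^2-b,\qquad -\nu\operatorname{Im}\Pi\le\tau(1+\tfrac12a\tau)\nu^4-(a-b\tau)\nu^2.$$
Since $\kappa\hat x_T=-\Pi\hat w$, inequalities (A.2) and (A.3) become
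$$\tfrac12\kappa\delta N+bW_0\preceq(1+O(\tau))W_1,\tag{A.7}$$
$$(a-b\tau)W_1\preceq\tau(1+\tfrac12a\tau)W_2+\kappa LW_0.\tag{A.8}$$

For every $h>0$ and $\nu\neq0$,
$$1=\frac{2-2\cos\nu h}{h^2\nu^2}+\frac1{h^2}\int_0^h(h-s)(2-2\cos\nu s)\,ds.$$
Multiply by $\nu^4\|\hat w\|^2$, use $\nu^4\|\hat w\|^2\le\kappa^2\|\hat x_T\|^2$ in the last term, and integrate. This gives
$$W_2\le\frac4{h^2}W_1+\frac{\kappa^2}{h^2}\int_0^h(h-s)\phi(s)\,ds.$$
Take $h^2=12\tau/a$, so that $h\le s_0$ for small $\delta$. By (A.5),
$$\tau W_2\preceq\frac a3W_1+\frac{(1+\gamma)a\kappa^2\Delta^2h^3}{72}N+O(\tau^2)W_0.$$
Insert this in (A.8), solve for $W_1$, and substitute in (A.7):
$$\frac\kappa2\Big[\delta-(1+\gamma+O(\tau))\frac{\kappa\Delta^2h^3}{24}\Big]N+\Big[b-\frac{3\kappa L}{2a}-O(\tau)\Big]W_0\preceq0.$$
By (4), $\kappa\Delta^2h^3/24\le\rho^{3/2}\delta$. By (5), $2ab>3\kappa L$. Both brackets are therefore positive for small $\delta$, and (A.6) is proved.

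### A.4 Exponential decay

The function $\kappa^2|\Pi|^{-2}+\int_0^{s_0}(2-2\cos\nu s)\,ds$ has a positive infimum over $\nu$. By (A.5) and (A.6),
$$\|x_T\|_{L^2}^2\le K\Big(W_0+\int_0^{s_0}\phi\Big)\preceq0.$$
Absorbing the term $S\|x_T\|_{L^2}$ gives
$$N+\|x_T\|_{L^2}^2\le KS^2.\tag{A.9}$$
Since $\mathcal N$ is bounded, the solution has finitely many jumps and $x\in L^2$. After the last jump $x$ is Lipschitz, so $x\to0$. By (1) and the stability of the linear part, $\mathcal N\to0$.

We have $\big|\frac d{dt}|R|_I\big|\le\|\omega\|/2$ and $\|x\|\le K|R|_I$. Gronwall's inequality thus yields
$$\mathcal N(t+s)\le K\mathcal N(t),\qquad 0\le s\le1.\tag{A.10}$$
Letting $T\to\infty$ in (A.9) now gives $\int_0^\infty\|x\|^2\le K\mathcal N(0)^2$. The same bound follows for the squared $L^2$ norms of $|R|_I$, $z$ and $\omega$. For $t\ge\tau$, the history term in $\mathcal N(t)$ is at most $K\big(|R(t)|_I+\int_{t-\tau}^t\|\omega\|\big)$. Hence $\int_0^\infty\mathcal N^2\le K\mathcal N(0)^2$.

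We finish with the argument of Datko (1970). By shift invariance, $Y(t)=\int_t^\infty\mathcal N^2$ satisfies $Y\le-K\dot Y$ almost everywhere. So $Y(t)\le Ke^{-t/K}\mathcal N(0)^2$. By (A.10), $\mathcal N(t+1)^2\le KY(t)$, and the loop is GES. ∎

## Appendix B. Proof of Theorem 2

We start from a scalar square-wave oscillation, as in the method of Tsypkin (1984). We correct it to an exact solution on $SO(3)$ and then check that it obeys the switching rule. The notation of (A.1) is retained. All functions of $\theta$ are 2-periodic, a bar denotes the mean value, and $\partial=d/d\theta$.

### B.1 The leading profile

Let $\sigma=1$ on $[0,1)$ and $\sigma=-1$ on $[1,2)$. Its successive zero-mean primitives satisfy $y_j(\theta+1)=-y_j(\theta)$ and, on $[0,1]$,
$$y_1=\theta-\tfrac12,\qquad y_2=\tfrac12\theta(\theta-1),\qquad y_3=\tfrac16\theta^3-\tfrac14\theta^2+\tfrac1{24}.$$
We seek a solution of period $2h$, where $h=\chi h_0$ and the unknown $\chi$ is close to 1. Put $\beta=\tau/h$ and $\ell=\kappa h^n$. The table defines $h_0$ and the profile $y$. Its last column lists $\Phi(\chi)=\Delta_*^2\ell\,y(0)/\delta$, computed from $\tau=\rho\,\tau_n(\delta/\Delta_*^2)$.

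| $n$ | $h_0$ | $\beta$ | $y(\theta)$ | $y(0)$ | $\Phi(\chi)$ |
|---|---|---|---|---|---|
| 1 | $\tau(2+\rho^{-1})/3$ | in $(1,\frac32)$ | $y_1(\theta-\beta)$ | $\frac32-\beta$ | $(2\rho+1)\chi-2\rho$ |
| 2 | $\tau(1+\rho^{-2})$ | in $(\frac12,1)$ | $y_2(\theta-\beta)$ | $\frac12\beta(1-\beta)$ | $(\rho^2+1)\chi-\rho^2$ |
| 3 | $\sqrt{12\tau/(a\rho)}$ | $a\rho h/(12\chi^2)$ | $y_3(\theta)$ | $\frac1{24}$ | $\chi^3$ |

The profile $y$ and the ratio $\ell/\delta$ depend on $\chi$ but not on $\delta$. In each case $\Phi(1)=1$ and $\Phi'(1)>0$, and the formulas for $y_j$ show that
$$y(0)>0,\qquad y(\theta)<y(0)\quad\text{for }-1\le\theta<0.\tag{B.1}$$

### B.2 A fixed point

The other unknowns are $\bar\zeta\in\mathbb R^3$, $m\in\mathbb R$, and a continuous zero-mean function $e$ with values in $\mathbb R^3$. Set
$$\zeta=\bar\zeta+gy+e,\qquad R(h\theta)=R_*e^{[\ell\zeta(\theta)]_\times},\qquad \theta_1=1+\ell m.$$
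Prescribe the mode $q_+$ on $[0,\theta_1)$ and the mode $q_-$ on $[\theta_1,2)$. Let $\sigma_m=\pm1$ accordingly, so that $\overline{\sigma_m}=\ell m$.

In exponential coordinates, $\dot\xi=B(\xi)\omega$ with $B(\xi)=I+\frac12[\xi]_\times+O(\|\xi\|^2)$. By (2), $x_R=\frac12B^\top\nabla_\xi\mathcal U$. Definition 1 and the $\mathcal C^2$ hypothesis then give
$$x=-g\sigma_m+\ell\big(H\zeta+\tfrac12\sigma_m\,\zeta\times g\big)+o(\ell).\tag{B.2}$$
With $\omega(h\theta)=(\ell/h)v(\theta)$ and $P_h(s)=h^{n-1}P(s/h)$, the flow equations read
$$\zeta'=B(\ell\zeta)v,\qquad P_h(\partial)v=-x(\cdot-\beta).\tag{B.3}$$

Let $\mathcal Gp$ be the zero-mean periodic solution $v$ of $P_h(\partial)v=(p-\bar p)(\cdot-\beta)$. On zero-mean functions, $(\partial+\varepsilon)^{-1}=(1+\varepsilon\partial^{-1})^{-1}\partial^{-1}$ is given by a Neumann series for small $\varepsilon$. Hence $\mathcal G$ is bounded on $L^1$ and on $L^\infty$, uniformly for small $h$. For $n\ge2$ it is also uniformly bounded from $L^1$ to $L^\infty$. The same series gives, uniformly in $\theta$,
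$$\mathcal G\sigma=y'+O(h),\qquad\text{and for }n=3,\quad \mathcal G\sigma=y_2-\beta y_1-ahy_3+O(h^2).\tag{B.4}$$

For $\Sigma_3'$, the shift by $\beta$ is replaced by $(1+\beta\partial)^{-1}$. This operator averages the shifts by $\beta s$ against $e^{-s}ds$ on $s>0$. The same bounds and expansions hold, so the rest of the proof applies unchanged.

Put $v_0=-\mathcal Gx$. Let $c$ be the unique constant vector for which $B(\ell\zeta)(v_0+c)$ has mean zero, and let $Z$ be the zero-mean primitive of that function. Define also
$$f(\theta)=\mathcal U(R,q_-)-\mathcal U(R,q_+)=4\ell\,g^\top\zeta+o(\ell).$$
Equations (B.3) hold with $v=v_0+c$, and $f(0)=\delta=-f(\theta_1)$, provided that $e=Z-gy$ and the following three quantities vanish:
$$E_1=\frac{\bar x+P_h(0)c}\ell,\qquad E_2=\frac{f(0)+f(\theta_1)}{8\ell},\qquad E_3=\frac{f(0)-f(\theta_1)}{2\delta}-1.$$

For a small $r>0$, consider the closed convex set
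$$\mathcal K=\{\|e\|_\infty\le r^2,\ \|(\bar\zeta,m)\|\le r,\ |\chi-1|\le r\}.$$
The estimates below are uniform on $\mathcal K$ as $\delta\to0$, with implied constants independent of $r$.

By (B.2), $v_0$ is uniformly bounded and $v_0=g\,\mathcal G\sigma+O(\ell)$ in $L^1$. Since $\bar v_0=0$, $\overline{y'}=0$ and $g\times g=0$,
$$c=-\tfrac\ell2\,\overline{\zeta\times v_0}+O(\ell^2)=\ell\big(O(\|e\|_\infty)+o(1)\big).$$
It follows that $Z-gy=o(1)$ uniformly. Averaging (B.2) and using $y(\theta_1)=-y(0)+O(\ell)$, we also obtain
$$\begin{pmatrix}E_1\\E_2\end{pmatrix}=\mathcal H\begin{pmatrix}\bar\zeta\\m\end{pmatrix}+O(\|e\|_\infty)+o(1),\qquad \mathcal H=\begin{pmatrix}H&-g\\g^\top&0\end{pmatrix},$$
$$E_3=\Phi(\chi)-1+O(\|e\|_\infty)+o(1).$$
The matrix $\mathcal H$ is invertible by item 2 of Definition 1. Consider the map
$$e\mapsto Z-gy,\qquad \begin{pmatrix}\bar\zeta\\m\end{pmatrix}\mapsto\begin{pmatrix}\bar\zeta\\m\end{pmatrix}-\mathcal H^{-1}\begin{pmatrix}E_1\\E_2\end{pmatrix},\qquad \chi\mapsto\Phi^{-1}\big(\Phi(\chi)-E_3\big).$$
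Its three components are $o(1)$, $O(r^2)+o(1)$ and $1+O(r^2)+o(1)$. It therefore maps $\mathcal K$ into itself if first $r$ and then $\delta$ are chosen small.

The map is continuous, because $x$ and $v_0$ depend continuously in $L^1$ on the unknowns. Its image is relatively compact, because the functions $Z-gy$ are uniformly Lipschitz. Schauder's theorem gives a fixed point. At this point the estimates above yield first $e=o(1)$, and then $(\bar\zeta,m,\chi-1)=o(1)$. Thus, uniformly in $\theta$,
$$\zeta=gy+o(1),\qquad f/\delta=y/y(0)+o(1).\tag{B.5}$$

### B.3 Verification of the switching rule

We first show that
$$f<\delta\ \text{ on }[\theta_1-2,0),\qquad f>-\delta\ \text{ on }[0,\theta_1).\tag{B.6}$$
By (B.1) and (B.5), it suffices to find $r'>0$, independent of $\delta$, such that $f'>0$ on $(-r',0)$ and $f'<0$ on $(\theta_1-r',\theta_1)$.

By (2), $f'=4\ell(g^\top v+O(\ell))$. For $n\ge2$, we have $v=g\,\mathcal G\sigma+O(\ell)$ uniformly. For $n=1$, this holds on fixed neighborhoods of $0$ and $1$, since $\beta$ stays away from the integers. On these neighborhoods,
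$$f'=\Delta_*^2\ell\,\big(\mathcal G\sigma+O(\ell)\big).$$

For $n=1$, $y'(0)=1$. For $n=2$, $y'(0)=\beta-\frac12>0$. In both cases $y'$ is continuous near $0$, and the required signs follow from (B.4) and $y'(\theta+1)=-y'(\theta)$.

For $n=3$, $y'(0)=0$, and the next term of (B.4) decides. We have $y_2\ge0$ on $[-1,0]$ and
$$-\beta y_1(0)-ahy_3(0)=\frac{ah}{24}\Big(\frac\rho{\chi^2}-1\Big).$$
Since $\rho>1$ and $\chi\to1$, there are $c',r'>0$ such that $\mathcal G\sigma\ge c'h$ on $[-r',0]$ for small $\delta$. This dominates the error $O(\ell)=O(h^3)$. The same argument, with the opposite sign, applies to the left of $\theta_1=1+O(h^3)$. This proves (B.6).

It remains to examine the other modes. Those outside $\mathcal M(R_*)$ stay a fixed amount above the minimum. For any other $q\in\mathcal M(R_*)$, put $\lambda_q=g^\top x_R(R_*,q)/\|g\|^2\in(-1,1)$. On $[\theta_1-2,0]$,
$$\frac{\mathcal U(R,q_-)-\mathcal U(R,q)}\delta=\frac{1-\lambda_q}2\,\frac y{y(0)}+o(1)<1.$$
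Thus $\mu(R,q_-)<\delta$ on $[\theta_1-2,0)$. At $\theta=0$ it equals $\delta$, and $q_+$ is the only minimal mode. The interval $[0,\theta_1]$ is treated in the same way.

The prescribed mode therefore obeys (3). The filter states, when present, are determined by $\omega$ and its derivatives, and are periodic. Finally, $\|R-R_*\|=O(\ell)=O(\delta)$. ∎

## Appendix C. Proof of Proposition 1

Let $(\eta,\epsilon)$ be a unit quaternion of $R$, and put $\epsilon_i=u_i^\top\epsilon$ and $r^2=1-\eta^2$. Quaternion multiplication gives
$$\mathcal U(R,q)=1-\big|\eta\sqrt{1-k^2r^4}-kr^2\epsilon^\top u_q\big|=\min_{s=\pm1}F_{s,-su_q},$$
where $F_{s,v}=1-s\eta\sqrt{1-k^2r^4}-kr^2\epsilon^\top v$. Hence
$$\min_q\mathcal U=1-|\eta|\sqrt{1-k^2r^4}-kr^2\max_i|\epsilon_i|<1.$$
By compactness, $\mathcal U<1$ on $C_{\delta_0}$ for small $\delta_0$. Near each point of this set, $\mathcal U$ coincides with one of the smooth functions $F_{s,v}$.

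The first estimate in (1) holds everywhere, and the second holds wherever $\mathcal U<1$; see Berkane et al. (2015, proof of Proposition 1). So Assumption 1 holds. (The statement of that proposition prints the admissible range as $\delta>\bar\delta$, whereas its proof gives $0<\delta<\bar\delta$. We do not use the value $\bar\delta$.)

At $R=I$ all gradients vanish. For $R\ne I$, the minimal modes correspond to the pairs $(s,v)$, with $v\in\{u_1,\dots,u_6\}$, for which
$$s\eta=|\eta|,\qquad \epsilon^\top v=\max_i|\epsilon_i|.$$
Take two such pairs $(s,v)$ and $(s',v')$. The vectors $v,v'$ are equal or orthogonal, $\epsilon^\top(v-v')=0$, and $s\ne s'$ is possible only when $\eta=0$. The gradient of $F_{s',v'}-F_{s,v}$ on the unit sphere is therefore
$$\big((s-s')\sqrt{1-k^2},\ kr^2(v-v')\big),$$
and its squared norm is at most $4(1-k^2)+2k^2$.

The quaternion moves with speed $\|\omega\|/2$. By (2), the corresponding difference of feedback terms has one quarter of the norm of this gradient. Hence $\Delta^2\le(2-k^2)/8$.

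Now let $R_*$ have the quaternion $(0,(u_1+u_2)/\sqrt2)$. It has four minimal modes, given by $s=\pm1$ and $v\in\{u_1,u_2\}$. Use the local coordinates
$$p=\big(\eta,\ (\epsilon_1-\epsilon_2)/\sqrt2,\ \epsilon_3\big).$$
For $R=R_*e^{[\xi]_\times}$ we have $p=\frac12Q\xi+O(\|\xi\|^3)$, with $Q$ a fixed orthogonal matrix. Expanding, with the upper sign for $v=u_1$,
$$F_{s,v}=1-\frac k{\sqrt2}-s\sqrt{1-k^2}\,p_1\mp\frac k{\sqrt2}\,p_2+\frac k{2\sqrt2}\big(3p_1^2+p_2^2+p_3^2\big)+O(\|p\|^3).$$

The four functions have the same positive definite quadratic part. Their gradients are the vertices of a nondegenerate rectangle centered at the origin. Choose two opposite vertices as $q_\pm$. Items 1 and 2 of Definition 1 are then immediate. Item 3 holds because the other two feedback terms have norm $\|g\|$ and are not parallel to $g$. The width satisfies
$$\Delta_*^2=\tfrac14\big(1-k^2+\tfrac12k^2\big)=(2-k^2)/8.$$
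Since $\Delta_*\le\Delta$, it follows that $\Delta^2=\Delta_*^2=(2-k^2)/8$. ∎
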